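# Dimension Spectra of Affine Spatial Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the first-order logic of regular open rational polytopes in $\mathbb R^n$, with inclusion and convexity as primitives. Trybus has shown that its theory changes with $n$. We ask which sets of dimensions can be singled out by one sentence. These turn out to be exactly the arithmetical sets. Three variables suffice for each of them, while two variables distinguish no dimensions at all. With the Boolean operations admitted as function symbols, we also settle every level of quantifier alternation. Existential sentences give the upward closed sets, $\exists\forall$ sentences give the finite and the cofinite sets, and for $k\ge3$ the $\Sigma_k$ sentences give exactly the $\Sigma^0_k$ sets.

**Keywords:** spatial logic · affine geometry · spectrum · quantifier alternation · finite-variable logic

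## 1 Introduction

**Points, regions and dimension.** In elementary geometry based on points, a single sentence can say little about dimension. Scott [10] proved that every sentence of elementary Euclidean geometry has the same truth value in all dimensions beyond a bound set by its number of variables. Solovay, Arthan and Harrison [11] prove a corresponding result for inner product spaces.

When variables range over regions, much is known about each dimension taken separately. Planar logics with a convexity predicate were studied by Davis, Gotts and Cohn [2], Pratt [7] and Trybus [15]. Davis [1] showed that such languages express very broad classes of affine-invariant relations, and Tressl [14] interpreted arithmetic in lattices of convex sets.

Less is known about comparing dimensions. Schockaert and Li [9] bound the dimension needed to realise a topological constraint network by convex regions. Feldman [4] recovers the dimension of a convex set from its betweenness theory. The closest work is that of Trybus [16], who considers the structures $\mathfrak M^n$ of rational polytopes for all $n$ and uses Helly's theorem to separate their theories. This takes a new sentence for each $n$, with more and more variables.

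**The question.** We fix the sentence and let the dimension vary. The set of all $n$ such that the sentence holds in $\mathfrak M^n$ will be called its *spectrum*, by analogy with the classical notion for finite cardinalities [3]. Which sets are spectra? Does the truth value eventually settle, as in Scott's theorem? Does it take many variables to detect a high dimension? We have not found these questions in the literature. Interpreting arithmetic in each $\mathfrak M^n$ does not answer them, since one formula must also identify, among the interpreted numbers, the dimension of the space.

**The plan of this article.** Section 2 fixes the notation. In Sections 3 and 4 we count quantifier blocks, allowing Boolean operations in terms. We first show that an analogue of Scott's theorem survives one alternation: $\exists\forall$ sentences have exactly the finite and the cofinite spectra (Theorem 3.3). With one more block, every $\Sigma^0_3$ set appears, and from then on the levels match those of the arithmetical hierarchy (Theorem 4.8). For polytopes with real coefficients the analytical hierarchy takes its place (Theorem 4.10). In Section 5 we return to the rational models, with inclusion and convexity as the only symbols. There we show that three variables yield every spectrum and that two yield only the trivial ones.

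## 2 General setup

Dimensions are positive integers, and $\xi_1,\dots,\xi_n$ are the coordinates of $\mathbb R^n$. A set is *regular open* if it is the interior of its closure. The regular open sets form a Boolean algebra in which $a\cdot b=a\cap b$ and $-a=\mathbb R^n\setminus\overline a$. Affine functions and maps have rational coefficients unless we say otherwise. A *half-space* is a set $\{f>0\}$ with $f$ affine and non-constant.

**Definition 2.1.** A *region* is a Boolean combination of finitely many half-spaces in this algebra. The structure $\mathfrak M^n$ consists of the regions of $\mathbb R^n$, with inclusion $\le$ and the convexity predicate $\mathfrak{conv}$.

Regions may be unbounded, and $0$ counts as convex. Let $\mathcal L$ be the first-order language with equality, $\le$ and $\mathfrak{conv}$. Let $\mathcal L^+$ be its expansion by $0,1,\cdot,+,-$. These are definable from $\le$, in the same way for all $n$. Formulas belong to $\mathcal L^+$ unless $\mathcal L$ is specified.

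A formula is $\Sigma_k$ if it is logically equivalent to a prenex formula with $k$ alternating, possibly empty, blocks of quantifiers, the first being existential. Its negation is then $\Pi_k$. We write $\Sigma^0_k$ and $\Sigma^1_k$ for the levels of the arithmetical and analytical hierarchies [8]. A definition is *uniform* if the same formula works in all the dimensions concerned.

**Definition 2.2.** The *spectrum* of a sentence $\phi$ is $\{n\ge1 \mid \mathfrak M^n\models\phi\}$.

We use the following standard facts freely. Regular open sets that agree on a dense set are equal. An open convex set is regular open, and if it contains an affine subspace, it is invariant under the translations parallel to that subspace. Half-spaces are defined by
$$\mathfrak{hs}(x):=\mathfrak{conv}(x)\wedge\mathfrak{conv}(-x)\wedge x\ne0\wedge x\ne1 .$$
By a *facet* of a convex region $a\neq0$ we mean a half-space $h\ge a$ such that $\overline a$ contains a non-empty relatively open part of the boundary of $h$. Such a region is the product of its finitely many facets, and none of them is redundant.

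Three classical results are needed.

- *Helly's theorem.* If every $n+1$ members of a finite family of at least $n+1$ convex subsets of $\mathbb R^n$ have a common point, then the whole family has one.
- *Tarski's theorem* [12]. The ordered real field has effective quantifier elimination and a decidable theory.
- *The Davis–Putnam–Robinson–Matiyasevich (DPRM) theorem* [6]. Every recursively enumerable relation on the positive integers has the form $\exists\bar s\,(p(\bar t,\bar s)=0)$, where $p$ is an integer polynomial and $\bar s$ ranges over positive integers.

## 3 One alternation

For $n\le m$, let $\pi:\mathbb R^m\to\mathbb R^n$ be the projection onto the first $n$ coordinates. Sending a region $a$ to the cylinder $a^*=\pi^{-1}(a)$ embeds $\mathfrak M^n$ in $\mathfrak M^m$ as an $\mathcal L^+$-structure. We show that short existential formulas gain no new solutions under this embedding. Restricting attention to the span of a few witnesses is a familiar device. The point here is that the span can be chosen so as to recover the base of every cylinder.

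**Definition 3.1.** Let $\theta$ be built from atomic and negated atomic formulas by $\wedge$ and $\vee$. Its *weight* is the number of negated equations and inclusions in it, plus twice the number of negated convexity statements.

**Theorem 3.2.** *Let $n\le m$, let $\theta(\bar x,\bar y)$ have weight at most $n+1$, and let $\bar a$ be a tuple from $\mathfrak M^n$. If $\mathfrak M^m\models\exists\bar y\,\theta[\bar a^*]$, then $\mathfrak M^n\models\exists\bar y\,\theta[\bar a]$.*

*Proof.* Suppose $\mathfrak M^m\models\theta[\bar a^*,\bar b]$. Choose finitely many half-spaces $\{f>0\}$ generating a subalgebra $\mathcal B$ that contains $\bar a^*$ and $\bar b$. Let $G$ be the set of points at which none of these $f$ vanishes. Then $G\subseteq c\cup-c$ for every $c\in\mathcal B$.

Consider the negated atoms of $\theta$ that are true at $\bar a^*,\bar b$. A negated equation or inclusion says that some Boolean combination $c$ of these regions is non-zero, and we pick a point of $c$. A negated convexity statement says that some such $c$ is not convex. Then $\overline c$ is not convex either, so we can pick $p,q\in c$ and $\lambda\in(0,1)$ with $\lambda p+(1-\lambda)q\in-c$.

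Pad the list of chosen points to $p_0,\dots,p_n$. All the conditions on this list are open. We may therefore assume that the $p_i$ are rational points of $G$ and that the points $u_i=\pi(p_i)$ are affinely independent. Let $\sigma:\mathbb R^n\to\mathbb R^m$ be the affine map with $\sigma(u_i)=p_i$. Then $\pi\sigma$ is the identity. No $f\sigma$ vanishes at $u_0$, so $U=\sigma^{-1}(G)$ is dense.

For $c\in\mathcal B$, let $\rho(c)$ be the interior of the closure of $\sigma^{-1}(c)$. The sets $\sigma^{-1}(c)$ and $\sigma^{-1}(-c)$ are open, are disjoint and cover $U$. Hence, on $U$, the sets $\rho(c)$ and $-\rho(c)$ agree with $\sigma^{-1}(c)$ and $\sigma^{-1}(-c)$ respectively. By density, $\rho$ preserves products and complements. It sends each generator to a half-space, $0$ or $1$, so it is a Boolean homomorphism into $\mathfrak M^n$. It also preserves convexity and satisfies $\rho(a_i^*)=a_i$.

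Thus every atom true at $\bar a^*,\bar b$ is true at $\bar a,\rho(\bar b)$. The true negated atoms remain true as well. Indeed, $\sigma$ is affine, $\sigma^{-1}(c)\subseteq\rho(c)$ and $\sigma^{-1}(-c)\subseteq-\rho(c)$, so the points $u_i$ witness them. Therefore $\mathfrak M^n\models\theta[\bar a,\rho(\bar b)]$. ∎

For $d\geq1$, consider the following denial of a Helly statement:
$$\eta_d:=\exists x_0\dots\exists x_d\Big(\bigwedge_i\mathfrak{conv}(x_i)\wedge\prod_ix_i=0\wedge\bigwedge_i\prod_{j\ne i}x_j\ne0\Big).$$
It is false for $n<d$ by Helly's theorem. For $n\ge d$ it is witnessed by $\{\xi_1>0\},\dots,\{\xi_d>0\}$ and $\{\xi_1+\dots+\xi_d<0\}$. The matrix of $\eta_{n+1}$ has weight $n+2$, so the bound in Theorem 3.2 is sharp. In particular, no existential sentence separates $\mathfrak M^n$ from $\mathfrak M^{n+1}$ with a smaller weight than the one supplied by Helly's theorem.

**Theorem 3.3.** *The spectra of $\Sigma_1$ sentences are exactly the upward closed sets. The spectra of $\Sigma_2$ sentences are exactly the finite and the cofinite sets.*

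*Proof.* Embeddings preserve existential sentences. The $\eta_d$, together with a contradiction, give all upward closed sets.

Write a $\Sigma_2$ sentence as $\exists\bar x\,\neg\exists\bar y\,\theta$, with $\theta$ of weight $w$. Suppose that $\bar a$ witnesses it in some dimension $n\ge w-1$. By Theorem 3.2, $\bar a^*$ witnesses it in every dimension $m\geq n$. So the spectrum is either cofinite or contained in $\{n\mid n<w-1\}$. Conversely, every finite or cofinite set is the spectrum of a Boolean combination of the $\eta_d$, and such a combination is $\Sigma_2$. ∎

## 4 Beyond one alternation

**Even dimensions.** We begin with a sentence whose truth value never settles. It can be written in the smaller language $\mathcal L$. There, the statements $x=0$, $x=1$, $z=x\cdot y$, $x\cdot y=0$ and $x+y=1$ are $\Pi_1$, and so $\mathfrak{hs}$ is $\Sigma_2$. Put
$$\begin{aligned}
\mathfrak{cov}(x,y)&:=\exists z\,(\mathfrak{conv}(z)\wedge z\ne1\wedge x\le z\wedge y\le z),\\
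\mathfrak{bd}(x)&:=\forall h\,(\mathfrak{hs}(h)\to\mathfrak{cov}(x,h)),\\
\mathfrak{sym}(x)&:=\forall h\,(\mathfrak{hs}(h)\wedge h\cdot x=0\to\mathfrak{cov}(x,h)).
\end{aligned}$$
In $\mathcal L$ the first formula is $\Sigma_1$ and the other two are $\Pi_2$. The first says that some half-space contains both regions. Thus $\mathfrak{cov}(a,\{f<s\})$ holds just when $f$ is bounded above on $a$, and $\mathfrak{bd}$ defines boundedness.

Let $U_a$ be the cone of rational linear functionals that are bounded below on $a$. Then $\mathfrak{sym}(a)$ says that $U_a$ is a linear subspace, and $\neg\mathfrak{cov}(a,b)$ says that $U_a\cap U_b=\{0\}$.

**Theorem 4.1.** *The set of even dimensions is the spectrum of a $\Sigma_3$ sentence of $\mathcal L$.*

*Proof.* The sentence states that there are convex $a_1,a_2,a_3$ satisfying $\mathfrak{sym}$ such that, for $i\ne j$, we have $\neg\mathfrak{cov}(a_i,a_j)$ and $a_i\cdot a_j$ is non-zero and bounded. The three products are introduced by existential quantifiers.

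Suppose it holds. The linear parts of the functions defining the facets of $a_i$ lie in $U_{a_i}$. So $a_i\cdot a_j$ is invariant under translation by any vector annihilated by $U_{a_i}+U_{a_j}$, and such a vector must be zero. The three subspaces are therefore pairwise complementary, and each has dimension $n/2$.

Conversely, for $n=2d$ take the regions given by $\max_{i\le d}|\xi_i|<1$, by $\max_{i\le d}|\xi_{d+i}|<1$ and by $\max_{i\le d}|\xi_i+\xi_{d+i}|<1$. ∎

To obtain arbitrary $\Sigma^0_3$ sets, we now introduce numbers and compare them with the dimension, keeping count of the quantifier blocks.

**Arithmetic with half-spaces.** The idea of computing with incidences of bounding lines is taken from [2, 7, 15, 16]. We need an existential version that does not depend on $n$.

**Definition 4.2.** A *ruler* is a pair of half-spaces $h_1<h_0$. We identify it with the unique affine $f$ such that $h_0=\{f>0\}$ and $h_1=\{f>1\}$. A *numeral* is a ruler $f$ together with a half-space comparable with $h_0$. This half-space is $\{f>t\}$ for a unique $t\in\mathbb Q$, the *value* of the numeral.

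Both notions are quantifier-free. Quantifiers over numbers will abbreviate quantifiers over numerals. Two or three rulers are *independent* if their linear parts are linearly independent. This too is quantifier-free, as it means that all four, or all eight, products of the half-spaces $\pm\{f>0\}$ are non-zero.

**Lemma 4.3.** *The following are $\Sigma_1$-definable, uniformly for $n\ge2$:*

1. *any polynomial equation or strict inequality, with rational coefficients, between values of numerals;*
2. *$d=\{f>s\}$, for a ruler $f$ and a number $s$;*
3. *$d=\{g>rf+s\}$, for independent rulers $f,g$ and numbers $r,s$.*

*Proof.* Let $f,g$ be independent. Say that a half-space $d=\{e>0\}$ *passes through* $(s,t)$ if $e$ vanishes on $\{f=s,\ g=t\}$. This holds if and only if
$$h\cdot k\le d\le h+k\quad\text{for some } h=\pm\{f>s\},\ k=\pm\{g>t\}.$$
Indeed, the two inclusions force $e\ge0$ and $e\le0$ on that set. Conversely, if $e$ vanishes there, then $e=\mu(f-s)+\nu(g-t)$, and we choose the signs according to those of $\mu$ and $\nu$.

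Three points of $\mathbb Q^2$ are collinear just when one half-space passes through them all. So collinearity is $\Sigma_1$, provided the first coordinates are given on $f$ and the second on $g$. In particular we can express $s=t$, by the collinearity of $(0,0),(1,1),(s,t)$. Two arbitrary numerals can be compared through a third, whose ruler is independent of each of theirs. This proves (2) and removes the proviso.

The conditions $t=0$, $t=1$ and $t>0$ are quantifier-free. We have $r=st$ just when $(0,0),(1,s),(t,r)$ are collinear. We have $s+t=1$ just when $(0,1),(1,0),(s,t)$ are collinear, which defines $\frac12$ and hence $2$. Finally, $r=s+t$ just when $r=2q$ for some $q$ with $(0,s),(1,q),(2,t)$ collinear. This gives (1).

For (3), say that $d$ passes through $(0,s)$ and $(1,r+s)$ and contains $\{0<f<1\}\cdot\{g>q\}$ for some $q$. ∎

The half-spaces in (2) and (3) exist and are unique. They can therefore be used as terms in both $\Sigma_1$ and $\Pi_1$ formulas, by introducing them existentially or universally.

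**The integers.** Sections by hyperplanes are not regions, but they can be compared without quantifiers. Put
$$\mathfrak{sec}(a,b,h):=\mathfrak{conv}(a\cdot(-h+b))\wedge a\cdot-h\ne0\wedge a\cdot h\cdot b\ne0 .$$

**Lemma 4.4.** *Let $a,b$ be convex regions and let $h$ be a half-space with boundary $H$. If $\emptyset\ne a\cap H\subseteq b$, then $\mathfrak{sec}(a,b,h)$ holds. If $\mathfrak{sec}(a,b,h)$ holds, then $a\cap H\subseteq\overline b$.*

*Proof.* Write $c=a\cdot(-h+b)$. Assume $\emptyset\ne a\cap H\subseteq b$. A neighbourhood of a point of $a\cap H$ lies in $a\cdot b$, so the last two conjuncts hold. Next, the open set $a\cap((-h)\cup b)$ is convex. Only a segment from $p\in a\cap-h$ to $q\in(a\cap b)\setminus(-h)$ needs checking. It meets $H$ in a point $r\in a\cap H\subseteq b$, and then $[p,r)\subseteq-h$ and $[r,q]\subseteq b$. This convex set agrees with $c$ off $H$, so it equals $c$.

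Now assume $\mathfrak{sec}(a,b,h)$, and take $q\in a\cdot h\cdot b$ and $r\in a\cap H$. Since $r$ is a limit of points of $a\cdot-h$, we have $r\in\overline c$. By convexity, $(r,q]\subseteq c\cdot h\le b$. Hence $r\in\overline b$. ∎

We now recognise the integers as the places where a polygon touches a parabola. Related encodings of the integers by convex polygonal boundaries appear in [11] and [5].

**Lemma 4.5.** *There is a $\Sigma_1$ formula $\mathfrak{nat}(t)$ that defines the positive integers, uniformly for $n\ge3$.*

*Proof.* In the plane with coordinates $u,v$, put
$$T(u,v)=(u+1,\ v+2u+1),\qquad E=\{v>2ju-j^2\text{ for all }j\in\mathbb Z\}.$$
The map $T$ takes the $j$-th of these half-planes onto the next, so $TE=E$. The quantity $2ju-j^2=u^2-(u-j)^2$ is largest when $j$ is an integer nearest to $u$. Hence
$$D_j:=E\cap\{|u-j|<\tfrac12\}=\{|u-j|<\tfrac12,\ v>2ju-j^2\},\qquad TD_j=D_{j+1}.$$
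Also let $R=\{\frac12<u<1,\ v>1\}$, a subset of $D_1$, and let $W=\{u<t+\frac12\}$.

Independent rulers $X,Y,Z$ determine three maps of $\mathbb R^n$ onto this plane:
$$\alpha=(X,Y),\qquad\beta=(Z,\ Y+2X+1),\qquad\gamma=(Z,Y).$$
We have $T\alpha=\beta$ on the hyperplane $Z=X+1$, $\beta=\gamma$ on $X=-\frac12$, and $\gamma=\alpha$ on $Z=X$. In each case the common restriction is still onto.

The formula $\mathfrak{nat}(t)$ says that $t>0$ and that there are independent rulers $X,Y,Z$ and convex regions $a,b,c$ with
$$\alpha^{-1}D_0\le a\le\{Y>2tX-t^2\},\qquad\beta^{-1}R\le b,\qquad\gamma^{-1}R\le c,\tag{4.1}$$
$$\mathfrak{sec}(a,b,\{Z>X+1\}),\quad\mathfrak{sec}(b,c,\{X>-\tfrac12\}),\quad\mathfrak{sec}(c\cdot\{Z<t+\tfrac12\},a,\{Z>X\}).\tag{4.2}$$
Every half-space involved is covered by Lemma 4.3, up to complement, so the formula is $\Sigma_1$.

Suppose it holds. By (4.1), the regions $a,b,c$ contain fibres of $\alpha,\beta,\gamma$ respectively. Hence $a=\alpha^{-1}A$, $b=\beta^{-1}B$ and $c=\gamma^{-1}C$ for open convex planar sets $A,B,C$. Lemma 4.4 gives $TA\subseteq\overline B$, $B\subseteq\overline C$ and $C\cap W\subseteq\overline A$. The left-hand sides are open, so the closures can be dropped, and $TA\cap W\subseteq A$.

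Since $D_0\subseteq A$ and $T^{-1}W\subseteq W$, induction gives $D_j\cap W\subseteq A$ for all $j\ge0$. Choose $j\geq 0$ with $|t-j|\le\frac12$. The point $(t,\,2jt-j^2)$ lies in $\overline{D_j}\cap W$, and hence in $\overline A$. The upper bound in (4.1) now yields $2jt-j^2\ge t^2$, that is, $t=j$.

Conversely, let $t$ be a positive integer. Take the convex region $A=E\cap\{-\frac12<u<t+\frac12\}$ and put $B=C=TA$. Their preimages under $\alpha,\beta,\gamma$ satisfy (4.1). As $\emptyset\ne C\cap W\subseteq A$, they satisfy (4.2) by Lemma 4.4. ∎

It follows from Lemmas 4.3 and 4.5 and the DPRM theorem that every $\Sigma^0_1$ relation on the positive integers is $\Sigma_1$-definable. Passing from $\psi$ to $\exists s\,(\mathfrak{nat}(s)\wedge\neg\psi)$, we see by induction that
$$\text{every }\Sigma^0_k\text{ relation is }\Sigma_k\text{-definable, uniformly for }n\ge3.\tag{4.3}$$

**Measuring the dimension.** A single formula cannot list the facets of a simplex of unknown dimension. It can, however, impose a condition on all of them at once. We use the fact that each barycentric coordinate of the centroid is $1/(n+1)$.

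For convex $a\ne0$, the facets of $a$ are defined by the $\Sigma_1$ formula
$$\mathfrak{hs}(h)\wedge\exists z\,(\mathfrak{conv}(z)\wedge z\cdot h=a\wedge z\ne a).$$
Indeed, for a facet $h$ we take $z$ to be the product of the other facets. Conversely, such a $z$ meets both $h$ and $-h$, so it meets the boundary of $h$ in a non-empty relatively open subset of $\overline a$.

Let $\mathfrak{simp}(a,b,t)$ say that $a$ is convex, that $0\ne b\le a\ne1$, and that the following hold for all rulers $f,g$ such that $\{f>0\}$ and $\{g>0\}$ are facets of $a$:

- **(a)** if $b\cdot\{f<1\}\ne0$, then $a\le\{f<t+2\}$;
- **(b)** if $a\le\{f<t\}$, then $b\le\{f<1\}$;
- **(c)** if $\{f>0\}\ne\{g>0\}$ and $a\le\{f<2\}\cdot\{g<2\}$, then $a\cdot\{f>1\}\cdot\{g>1\}=0$.

This formula is $\Pi_1$, since being a facet occurs only as a hypothesis.

**Lemma 4.6.** *Let $n\ge2$ and let $t$ be a positive integer. Then $\mathfrak{simp}(a,b,t)$ has a solution in $\mathfrak M^n$ if and only if $t\le n$. It has a solution with $a$ bounded if and only if $t=n$.*

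*Proof.* Take a solution, and let $\{\lambda_0>0\},\dots,\{\lambda_m>0\}$ be the facets of $a$. Condition (a), applied to a small positive multiple of $\lambda_i$, shows that $\lambda_i$ is bounded on $a$. Its supremum is rational and is attained at some $v_i\in\overline a$. Rescale so that this supremum is $1$. As $a$ is open, $a\le\{\lambda_i<1\}$.

Let $i\ne j$. By (c), applied to $2\lambda_i$ and $2\lambda_j$, these two functions never both exceed $1$ at a point of $a$, and so never at a point of $\overline a$. If $\lambda_j(v_i)>0$, they would both do so at $(\frac12+\varepsilon)v_i+(\frac12-\varepsilon)v_j$ for small $\varepsilon>0$. Hence $\lambda_j(v_i)=0$.

The image of the affine map $\Lambda=(\lambda_0,\dots,\lambda_m):\mathbb R^n\to\mathbb R^{m+1}$ thus contains all the standard basis vectors. It omits $(2,\dots,2)$, since a preimage of that point would lie in $a$. So the image is the hyperplane through the basis vectors, and $\sum_i\lambda_i=1$. Consequently $m\le n$, and $a$ is the preimage of an $m$-dimensional simplex. It is bounded just when $\Lambda$ is injective, that is, when $m=n$.

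It remains to show that $m=t$. By (b), applied to $t\lambda_i$, we have $\lambda_i<1/t$ on $b$. Suppose $\lambda_i(p)<1/(t+2)$ for some $p\in b$. Then $s\lambda_i(p)<1$ for some rational $s>t+2$, and (a) gives $\sup_a\lambda_i\le(t+2)/s<1$, a contradiction. Since $b$ is open, we conclude that $\lambda_i>1/(t+2)$ on $b$. Summing over $i$ at a point of $b$ gives
$$\frac{m+1}{t+2}<1<\frac{m+1}{t},$$
so $m=t$.

Conversely, let $t\le n$. Put $\lambda_i=\xi_i$ for $1\le i\le t$ and $\lambda_0=1-\xi_1-\dots-\xi_t$, and let
$$a=\prod_i\{\lambda_i>0\},\qquad b=\prod_i\{\tfrac1{t+2}<\lambda_i<\tfrac1t\}.$$
Then $b\ne0$, because all the $\lambda_i$ can equal $1/(t+1)$. The rulers concerned have the form $s\lambda_i$ with $s>0$. The hypothesis of (a) implies $s<t+2$, and that of (b) implies $s\le t$. In each case the conclusion follows. In (c) both multipliers are at most $2$, and no point of $a$ has two coordinates $\lambda_i,\lambda_j$ above $\frac12$. Finally, $a$ is bounded if $t=n$. ∎

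Now put
$$\begin{aligned}
\mathfrak{low}(t)&:=\mathfrak{nat}(t)\wedge\exists a\,\exists b\ \mathfrak{simp}(a,b,t),\\
\mathfrak{dim}(t)&:=\mathfrak{nat}(t)\wedge\exists a\,\exists b\,(\mathfrak{simp}(a,b,t)\wedge\mathfrak{bd}(a)).
\end{aligned}$$

**Corollary 4.7.** *For every $n\ge3$, the $\Sigma_2$ formula $\mathfrak{low}$ defines $\{1,\dots,n\}$ in $\mathfrak M^n$, and the $\Sigma_3$ formula $\mathfrak{dim}$ defines $\{n\}$.*

**The classification.** We can now complete the description begun in Theorem 3.3.

**Theorem 4.8.** *For $k\ge3$, the spectra of $\Sigma_k$ sentences of $\mathcal L^+$ are exactly the $\Sigma^0_k$ sets of positive integers.*

*Proof.* Regions are coded by Boolean terms in rational half-spaces. An atomic statement about coded regions translates effectively into a sentence about the real field. By Tarski's theorem it is decidable, given $n$ and the codes. Hence a $\Sigma_k$ sentence has a $\Sigma^0_k$ spectrum.

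Conversely, let $S$ be $\Sigma^0_k$, and let $\psi$ define it as in (4.3). By Theorem 3.3 there is a $\Sigma_2$ sentence $\chi$ with spectrum $S\cap\{1,2\}$. Then
$$\chi\vee\big(\eta_3\wedge\exists t\,(\mathfrak{dim}(t)\wedge\psi(t))\big)$$
is $\Sigma_k$ and has spectrum $S$. ∎

The proof of Theorem 3.3 bounds a finite $\Sigma_2$ spectrum in terms of the weight. In contrast with Scott's theorem, there is no effective bound on where a cofinite one begins.

**Corollary 4.9.** *For every computable $g:\mathbb N\to\mathbb N$ there is a $\Sigma_2$ sentence, of some length $\ell$, that is true in all large dimensions but false in every dimension $n\le g(\ell)$.*

*Proof.* We may assume that $g$ is increasing. Let the $\Sigma_1$ formula $\psi(s,t)$ define $t=g(2^s)+3$. The sentence $\eta_3\wedge\exists s\,\exists t\,(s=j\wedge\psi(s,t)\wedge\mathfrak{low}(t))$ holds just when $n\ge g(2^j)+3$. If $j$ is written as a sum of ones, its length is polynomial in $j$, and so is below $2^j$ for large $j$. ∎

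**Real coefficients.** Let $\mathfrak R^n$ be defined like $\mathfrak M^n$, but from half-spaces with arbitrary real coefficients. Everything up to Corollary 4.7 holds for $\mathfrak R^n$ with the same proofs, numerals now taking real values. In particular, the first two levels are unchanged. The higher ones are larger.

**Theorem 4.10.** *For $k\ge3$, the sets $\{n\mid\mathfrak R^n\models\phi\}$, with $\phi$ a $\Sigma_k$ sentence of $\mathcal L^+$, are exactly the $\Sigma^1_{k-1}$ sets of positive integers.*

*Proof.* A region is now given by a Boolean term and finitely many real coefficients. Given $n$ and the terms for its parameters, a $\Sigma_1$ formula becomes an effective countable disjunction, over the terms for the witnesses, of formulas about the real field. By quantifier elimination it is arithmetical in $n$ and the parameters. Each of the other $k-1$ blocks costs one function quantifier.

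Conversely, code infinite sequences of positive integers by irrationals in $(0,1)$, using continued fractions. Irrationality is $\Pi_1$ by Lemmas 4.3 and 4.5. In these codes, a $\Sigma^0_1$ relation between integers and sequences is a recursively enumerable union of rational open boxes. It is therefore $\Sigma_1$-definable, by (4.3) and Lemma 4.3.

By Kleene's normal form [8], a $\Sigma^1_{k-1}$ set is defined by $k-1$ alternating function quantifiers followed by a $\Sigma^0_1$ relation, if the last quantifier is universal, or by a $\Pi^0_1$ relation, if it is existential. So the set is $\Sigma_k$-definable, uniformly for $n\ge3$. We finish as in Theorem 4.8. ∎

## 5 Three variables

We return to $\mathfrak M^n$ and work in $\mathcal L$. Call a formula *narrow* if none of its subformulas has more than three free variables. After renaming bound variables, a narrow formula uses only three variables in all. Tarski and Givant [13] showed that three variables capture first-order logic in the presence of a suitable pairing. Our task is to find such a pairing for regions, with projections that are narrow and independent of $n$.

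**Islands and facets.** The statements $x=0$, $x\cdot y=0$ and $x+y=1$ have narrow definitions. For instance, the second is $\forall z\,(z\le x\wedge z\le y\to\forall w\,(z\le w))$. Hence so do $y=-x$ and $\mathfrak{hs}(x)$. The following formulas are narrow as well:
$$\begin{aligned}
\mathfrak{isl}(x,c)&:=\mathfrak{conv}(x)\wedge0\ne x\le c\wedge\forall z\,\big(\mathfrak{conv}(z)\wedge z\le c\to z\le x\vee z\cdot x=0\big),\\
\mathfrak{fac}(x,h)&:=\mathfrak{hs}(h)\wedge x\le h\wedge\neg\exists w\,(\mathfrak{isl}(x,w)\wedge w+h=1),\\
\mathfrak{lone}(x,h)&:=\mathfrak{fac}(x,h)\wedge\neg\exists k\,(\mathfrak{fac}(x,k)\wedge h+k=1).
\end{aligned}$$
We read the first as "$x$ is an *island* of $c$". If $c$ is a finite union of non-zero convex regions with disjoint closures, these regions are exactly its islands.

For convex $x\ne0$, the second formula defines the facets of $x$. Suppose first that $h$ is a facet and that $w\ge x+(-h)$. There is a small cube $z$, centred on the boundary of $h$, with $z\cdot h\le x$. It lies in $w$ and is neither contained in $x$ nor disjoint from it, so $x$ is not an island of $w$.

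Suppose next that $h\ge x$ is not a facet, and put $w=x+(-h)$. A convex $z\le w$ meeting both $x$ and $-h$ would meet the boundary of $h$ in a non-empty relatively open subset of $\overline x$. This is impossible, so $x$ is an island of $w$.

The third formula therefore defines the *lone* facets, those parallel to no other facet. A non-zero convex region is a *1-seed* if none of its facets is lone, a *2-seed* if all are, and a *marker* otherwise. These notions have narrow definitions $\mathfrak{seed}_1$, $\mathfrak{seed}_2$ and $\mathfrak{mark}$. For $n\ge2$, a cube is only a 1-seed and a simplex is only a 2-seed. The truncated cube $(0,1)^n\cap\{\xi_1+\dots+\xi_n>\frac12\}$ is a marker with exactly one lone facet.

**Pairing.** Markers will record an arrangement of hyperplanes, and seeds will select some of its cells.

**Lemma 5.1.** *There are narrow formulas $P_1,P_2$ that define partial functions in every $\mathfrak M^n$ with $n\ge2$, and such that for all regions $a_1,a_2$ some region $c$ satisfies $P_1(c,a_1)\wedge P_2(c,a_2)$.*

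*Proof.* Put
$$\begin{aligned}
\mathfrak{wall}(h,c)&:=\exists x\,(\mathfrak{isl}(x,c)\wedge\mathfrak{mark}(x)\wedge\mathfrak{lone}(x,h)),\\
\mathfrak{uncut}(z,c)&:=\forall h\,(\mathfrak{wall}(h,c)\to z\le h\vee z\cdot h=0),\\
\mathfrak{in}_i(z,c)&:=\mathfrak{uncut}(z,c)\wedge\exists x\,(\mathfrak{isl}(x,c)\wedge\mathfrak{seed}_i(x)\wedge x\le z),\\
P_i(c,a)&:=\forall y\,\big(a\le y\leftrightarrow\forall z\,(\mathfrak{in}_i(z,c)\to z\le y)\big).
\end{aligned}$$
These formulas are narrow. The last says that $a$ is the least upper bound of the regions $z$ satisfying $\mathfrak{in}_i(z,c)$, so it defines a partial function.

Given $a_1,a_2$, choose a finite arrangement of rational hyperplanes such that both regions are sums of its open cells. For each hyperplane, take a small affine copy of the truncated cube whose lone facet is bounded by that hyperplane. Put a small cube in each cell below $a_1$ and a small simplex in each cell below $a_2$. As $n\ge2$, the pieces can be placed near distinct rational points, and so with disjoint closures. Let $c$ be their union.

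The pieces are the islands of $c$. Hence $\mathfrak{uncut}(z,c)$ says that $z$ lies in a single cell. Every $z$ satisfying $\mathfrak{in}_i(z,c)$ lies in a cell below $a_i$, and every such cell satisfies the formula. The least upper bound is therefore $a_i$. ∎

The remaining step is the argument of [13], which we include for completeness.

**Theorem 5.2.** *Every formula with at most two free variables is equivalent, uniformly for $n\ge2$, to a formula of $\mathcal L$ with three variables.*

*Proof.* We may assume that the formula belongs to $\mathcal L$, that its variables are among $v_1,\dots,v_m$, and that its free variables are among $v_1,v_2$. Define narrow partial functions by $V_1:=P_1$ and $V_{i+1}(c,y):=\exists c'\,(P_2(c,c')\wedge V_i(c',y))$. Let $\mathfrak{code}(c)$ say that $V_1,\dots,V_m$ are all defined at $c$. By repeated use of Lemma 5.1, every $m$-tuple of regions is the tuple of their values at some $c$.

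We translate each subformula $\phi$ into a narrow formula $\phi^\#(c)$. The atom $v_i\le v_j$ becomes $\exists y\,\exists z\,(V_i(c,y)\wedge V_j(c,z)\wedge y\le z)$, and the other atoms are treated in the same way. The translation commutes with the connectives, and $\exists v_i\,\phi$ becomes
$$\exists c'\Big(\mathfrak{code}(c')\wedge\bigwedge_{j\ne i}\exists z\,(V_j(c,z)\wedge V_j(c',z))\wedge\phi^\#(c')\Big).$$
By induction, a code satisfies $\phi^\#$ just when its tuple satisfies $\phi$. So $\phi(v_1,v_2)$ is equivalent to the narrow formula $\exists c\,(\mathfrak{code}(c)\wedge V_1(c,v_1)\wedge V_2(c,v_2)\wedge\phi^\#(c))$. ∎

**The exact number of variables.** Our last theorem answers the original question for the language of [16].

**Theorem 5.3.** *For a set $S$ of positive integers, the following are equivalent:*

1. *$S$ is the spectrum of a sentence of $\mathcal L$;*
2. *$S$ is the spectrum of a sentence of $\mathcal L$ with three variables;*
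3. *$S$ is arithmetical.*

*A sentence of $\mathcal L$ with two variables holds either in every dimension or in none.*

*Proof.* Theorem 4.8 gives the equivalence of (1) and (3). Theorem 5.2 gives (2) from (1), except possibly in dimension $1$. That dimension can be corrected separately, because $n\ge2$ is expressed by a narrow sentence: there are incomparable half-spaces $h,k$ with $h\cdot k\ne0$ and $h+k\ne1$.

For the last claim, call a region *wide* if it lies in no half-space. Divide the regions into five classes: $\{0\}$, $\{1\}$ and three *proper* classes. These consist of the other convex regions, the non-convex regions that are not wide, and the wide regions other than $1$. Each class is non-empty and determines whether its members are convex.

Let $a\ne0,1$. We claim that each proper class has members strictly below $a$, strictly above $a$ and incomparable with $a$, with the sole restriction that no wide region lies below a region that is not wide.

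Take a cube $p$ and a union $p'$ of two cubes with disjoint closures, both strictly below $a$. Take similar $q,q'$ strictly below $-a$. Then $q$, $q'$ and $-p$ are incomparable with $a$ and represent the three classes. The regions $p,p'$ serve below $a$, and the wide region $-q$ serves above it. If $a$ is wide, so is the smaller region $a\cdot-p$. If instead $a$ lies in a half-space $h$, then above $a$ we have a half-space larger than $h$, and also the union of $h$ with a distant cube. This proves the claim.

Induction on two-variable formulas now shows that the truth value at a pair of regions depends only on their classes and on the inclusions between them. In particular, it does not depend on $n$. ∎

## 6 Open Problems

Our classification by quantifier blocks concerns $\mathcal L^+$. For $\mathcal L$, Theorems 3.3 and 4.1 show that $\Sigma_3$ is again the first level at which a truth value can fail to settle, but we have not determined the individual levels. One may also add the contact relation. A point witnessing contact cannot in general be perturbed, so the proof of Theorem 3.2 does not apply, and we do not know whether every $\Sigma_2$ spectrum remains finite or cofinite. Finally, our reduction to three variables spends quantifier alternations freely. It would be interesting to know which spectra survive when both resources are bounded at once.
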